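\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\setlist{nolistsep,leftmargin=*}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\iu}{{\rm i}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\xx}{{\boldsymbol x}}
\newcommand{\yy}{{\boldsymbol y}}
\newcommand{\ii}{{\boldsymbol i}}
\newcommand{\jj}{{\boldsymbol j}}
\newcommand{\bt}{{\boldsymbol\theta}}
\newcommand{\G}{\mathcal G}
\newcommand{\ER}{\mathcal{ER}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{\Large From asymptotic distribution to uniform convergence:\\ size of the error, exact samples, and the optimal rate\\ for Toeplitz matrices with real H\"older symbols}
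\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{\Lambda_n\}_n$ be a sequence of finite multisets whose asymptotic distribution is described by a function $f$ on a Peano--Jordan measurable set $\Omega\subset\mathbb R^d$. Let $M_n$ be the maximum error in the best pairing of $\Lambda_n$ with the samples of $f$ on an asymptotically uniform grid. Barbarino, Ekstr\"om, Garoni, Meadon, Serra-Capizzano, and Vassalos showed that $M_n\to0$ if $f$ is real, bounded, and continuous a.e., its essential range is $[\inf f,\sup f]$, and $\Lambda_n$ has no outliers. We sharpen this theorem in four ways. First, we determine $M_n$ up to $o(1)$, allowing gaps and outliers, for every bounded, a.e.\ continuous, complex $f$ with values in its essential range. Second, if $\overline\Omega$ is connected and is the closure of the interior of $\Omega$, and the grid may be moved by $o(1)$, then measurability of $f$ and absence of outliers suffice for uniform convergence. Third, for such $\Omega$ and a.e.\ continuous $f$, the error can be made zero in this way for all $\Lambda_n\subseteq f(\Omega)$ distributed as $f$ if and only if $f:\Omega\to f(\Omega)$ is open at almost every point. We also give versions for disconnected domains and matrix-valued symbols. Fourth, for the spectrum of the $d$-level Toeplitz matrix of size $n^d$ generated by a continuous periodic real $f$ with modulus of continuity $\omega_f$, we prove that
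\[ M_n\le C\,\omega_f\Bigl(\frac{\log^2n}n\Bigr), \]
where $C$ depends only on $d$. This rate, including the power of the logarithm, is attained in every H\"older class of exponent $\alpha\in(0,1]$ and in every dimension.
\end{abstract}

\section{Introduction}

Discretizations of differential equations and finite sections of infinite Toeplitz matrices both produce sequences of matrices of growing size. The spectra of these matrices are usually governed by a single function, the symbol, in the following sense.

\begin{definition}[\textbf{asymptotic distribution}]
Let $\Lambda_n=\{\lambda_{1,n},\ldots,\lambda_{d_n,n}\}$ be multisets of complex numbers with $d_n\to\infty$, and let $f:\Omega\subset\mathbb R^d\to\mathbb C^{k\times k}$ be measurable, where the Lebesgue measure $\mu_d(\Omega)$ is positive and finite. The notation $\{\Lambda_n\}_n\sim f$ means that
\begin{equation}\label{distr}
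\lim_{n\to\infty}\frac1{d_n}\sum_{i=1}^{d_n}F(\lambda_{i,n})=\frac1{k\,\mu_d(\Omega)}\int_\Omega\sum_{j=1}^kF(\lambda_j(f(\xx)))\dd\xx
\end{equation}
for all compactly supported continuous $F$ on $\mathbb C$. Here the $\lambda_j(f(\xx))$ are the eigenvalues of $f(\xx)$.
\end{definition}

Relation \eqref{distr} concerns averages, but in practice one wants each element of $\Lambda_n$ to be close to a sample of $f$. For real $f$ with connected essential range, results of this type were obtained by Bogoya, B\"ottcher, Grudsky, and Maximenko for Toeplitz matrices \cite{BBGM}, and by Bogoya, B\"ottcher, and Maximenko for general multisets \cite{BBM}. Our starting point is the work of Barbarino, Ekstr\"om, Garoni, Meadon, Serra-Capizzano, and Vassalos \cite{source}. Their main result \cite[Theorem~2.1]{source} assumes that $\Omega$ is Peano--Jordan measurable, that $f$ is real, bounded, and continuous a.e.\ with essential range $[\inf f,\sup f]$, and that $\Lambda_n$ lies within $o(1)$ of this interval. It concludes that the sorted elements of $\Lambda_n$ and the sorted samples of $f$ differ by $o(1)$ in the maximum norm. When $d=1$, they also treat matrix-valued symbols \cite[Theorem~2.3]{source}. Again for $d=1$, they show that $\Lambda_n\subseteq f(\Omega)$ consists of exact samples if, in addition, $f$ has finitely many local extrema and discontinuities \cite[Theorem~2.2]{source}. They observe slow convergence in their experiments but give no rate.

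Two other lines of work are relevant. The error of the best pairing of two multisets is the $\infty$-Wasserstein distance between their empirical measures. Convergence in this distance was characterized by Jylh\"a and Rajala \cite[Theorem~1.3]{JR}; see also \cite{JSV} and \cite[Proposition~2.2]{Jac}. Their theorem already extends \cite[Theorem~2.1]{source} to complex symbols with connected essential range, in the absence of outliers. As for rates in the Toeplitz case, the error is $O(1/n)$ for Hermitian banded matrices \cite[Theorem~I.2]{ZW}, finer asymptotics are available for special classes of symbols (see, e.g., \cite{DIK,Wsz}), and the speed of convergence of the averages in \eqref{distr} is studied in \cite{Barb}. We know of no sharp uniform rate for general Lipschitz or H\"older symbols.

Our results are as follows.
\begin{itemize}
\item Theorem~\ref{A} computes the error on a prescribed grid up to $o(1)$, whether or not it tends to zero. The symbol is bounded, continuous a.e., and takes values in its essential range, which may be a disconnected subset of $\mathbb C$. Outliers are allowed. This contains \cite[Theorems~2.1 and~2.3]{source}.
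\item Theorem~\ref{B} applies to every measurable symbol, provided that the grid may be moved by $o(1)$ and $\Omega$ lies in the closure of its interior.
\item Theorem~\ref{C} gives, on the same domains, necessary and sufficient conditions for the error to be exactly zero. This contains \cite[Theorem~2.2]{source} and extends it to every $d$ and $k$.
\item Theorem~\ref{D} shows that $(n^{-1}\log^2n)^\alpha$ is the exact worst-case rate for multilevel Toeplitz matrices with real periodic $\alpha$-H\"older symbols. For $\alpha=1$ the rate is attained by the symbol of \cite[Example~4.2]{source}, which explains the slow convergence seen in that example.
\end{itemize}
Section~\ref{main} contains the statements and Section~\ref{proofs} the proofs. Examples are discussed in Section~\ref{ex}, and Section~\ref{conc} concludes.

\section{Main results}\label{main}

\subsection{Notation and terminology}

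For a multiset $\Lambda$ and a set $B$, the number $|\Lambda\cap B|$ takes multiplicities into account. The open disk with center $z$ and radius $r$ is $D(z,r)$.

\medskip\noindent\textbf{Domains and essential range.}
The set $\Omega\subset\mathbb R^d$ is always \emph{regular}, i.e., bounded with $\mu_d(\partial\Omega)=0$, and has positive measure. We call it \emph{solid} if it is contained in the closure of its interior. We put $P(E)=\mu_d(E\cap\Omega)/\mu_d(\Omega)$. For a measurable $f:\Omega\to\mathbb C$ we put $\nu(B)=P\{f\in B\}$. The essential range $\ER(f)$ is the support of $\nu$.

\medskip\noindent\textbf{Grids.}
A sequence of families $\G_n=\{\xx_{i,n}\}_{i=1,\ldots,d_n}\subset\Omega$ with $d_n\to\infty$ is an \emph{equidistributed grid} if $\frac1{d_n}\sum_i\delta_{\xx_{i,n}}\to P$ weakly. A \emph{perturbation} of $\G_n$ is a sequence of families $\{\yy_{i,n}\}_{i=1,\ldots,d_n}\subset\Omega$ with $\max_i\|\yy_{i,n}-\xx_{i,n}\|\to0$. It is again equidistributed.

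In \cite{source}, a grid in a rectangle containing $\Omega$ is called asymptotically uniform (a.u.) if it is uniformly $o(1)$-close to a tensor-product uniform grid with mesh size tending to $0$. Since $\mu_d(\partial\Omega)=0$, the points of an a.u.\ grid that lie in $\Omega$ form an equidistributed grid. If we replace them by a perturbation, the whole grid remains a.u.

In Theorems~\ref{A}--\ref{C}, an equidistributed grid $\G_n$ is fixed, and $\Lambda_n=\{\lambda_{1,n},\ldots,\lambda_{d_n,n}\}$ has the same size $d_n$.

\medskip\noindent\textbf{Pieces.}
A \emph{piece} of a bounded set $X$ is either $X$ itself or a nonempty proper subset $A$ with $\dist(A,X\setminus A)>0$. Pieces are relatively open and closed. If $\overline X$ is connected, the only piece is $X$.

\medskip\noindent\textbf{Points of openness.}
For $U\subseteq\Omega$, let $Z_U=\overline{f(\Omega)\setminus f(U)}$. We say that $f$ is \emph{open at $\xx$} if $f(\xx)\notin Z_U$ for every relatively open $U\ni\xx$. In other words, $f$ maps each neighborhood of $\xx$ in $\Omega$ onto a neighborhood of $f(\xx)$ in $f(\Omega)$.

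\medskip\noindent\textbf{Toeplitz matrices.}
We give $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ the distance induced by $\|\cdot\|_\infty$ and the normalized Lebesgue measure, again denoted by $P$. If $f:\mathbb T^d\to\mathbb R$ is bounded and measurable with Fourier coefficients $f_\jj$, then $T_n(f)=[f_{\ii-\jj}]_{\ii,\jj\in\{1,\ldots,n\}^d}$ is Hermitian of size $n^d$. The uniform grid consists of the points $\bt_\ii$, $\ii\in\{1,\ldots,n\}^d$, with components $-\pi+2\pi i_s/n$. We write $B_\ii(\delta)$ for the closed ball of radius $\delta$ about $\bt_\ii$, and we set
\[ \osc f=\sup f-\inf f,\qquad\omega_f(h)=\sup_{\dist(\xx,\yy)\le h}|f(\xx)-f(\yy)|. \]

\subsection{Statements of the main results}

The error on the prescribed grid is
\begin{equation}\label{Mn}
M_n=\min_\tau\max_{i=1,\ldots,d_n}|f(\xx_{i,n})-\lambda_{\tau(i),n}|,
\end{equation}
where $\tau$ runs over all permutations. For real data, the minimum is attained by sorting both lists \cite[Lemma~3.5]{source}. The first theorem says that, asymptotically, $M_n$ is found by counting points near the pieces of the essential range.

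\begin{theorem}\label{A}
Let $f:\Omega\to\mathbb C$ be bounded and continuous a.e., with $f(\Omega)\subseteq R=\ER(f)$, and let $\{\Lambda_n\}_n\sim f$. Let $r_n$ be the infimum of all $r\ge0$ such that
\[ |\{i:f(\xx_{i,n})\in A\}|\le|\{i:\dist(\lambda_{i,n},A)\le r\}|\qquad\text{for every piece $A$ of $R$}. \]
Then $0\le M_n-r_n\to0$. Moreover, with $\rho_n=\max_i\dist(\lambda_{i,n},R)$, the following hold.
\begin{enumerate}
\item If $R$ is connected, then $M_n=\rho_n+o(1)$.
\item Otherwise, $\rho_n\le M_n\le\max(\rho_n,\gamma)+o(1)$, where $\gamma$ is the supremum of $\dist(A,R\setminus A)$ over the pieces $A\ne R$. No smaller constant than $\gamma$ works for all $\{\Lambda_n\}_n\sim f$.
\end{enumerate}
\end{theorem}

The case where $R$ is a real interval and $\rho_n\to0$ is \cite[Theorem~2.1]{source}.

\begin{remark}[\textbf{matrix-valued symbols}]\label{matrix}
Let a $k\times k$ symbol have measurable eigenvalue functions $f_1,\ldots,f_k$, and let $\G_{n,j}$ be equidistributed grids of sizes $L_{n,j}$, with $\sum_jL_{n,j}=d_n$ and $L_{n,j}/d_n\to1/k$. Take $k$ translates of $\Omega$ at positive distances from each other, and place $f_j$ and $\G_{n,j}$ on the $j$th one. This yields a scalar symbol with the same right-hand side in \eqref{distr}, together with an equidistributed grid. Since Theorems~\ref{A}--\ref{C} allow disconnected domains, they apply to matrix-valued symbols through this construction.

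For instance, under the hypotheses of \cite[Theorem~2.3]{source}, each piece of $R$ is a union of some of the intervals $\ER(f_j)$ and is disjoint from the others. The partition of $\Lambda_n$ assumed there gives $r_n\to0$, so $M_n\to0$. An optimal pairing then splits $\Lambda_n$ into $k$ parts of the prescribed sizes, which are distributed as $f_1,\ldots,f_k$ and have no outliers. Applying Theorem~\ref{A} to each part gives the conclusion of that theorem.
\end{remark}

If the grid may be perturbed, the pieces of the domain take the place of those of the range, and $f$ needs no regularity.

\begin{theorem}\label{B}
Let $\Omega$ be solid, let $f:\Omega\to\mathbb C$ be measurable, and let $\{\Lambda_n\}_n\sim f$. Let $s_n$ be the infimum of all $s\ge0$ such that
\[ |\G_n\cap A|\le|\{i:\dist(\lambda_{i,n},f(A))\le s\}|\qquad\text{for every piece $A$ of $\Omega$}. \]
Then there are a perturbation $\{\yy_{i,n}\}_i$ of $\G_n$ and permutations $\tau_n$ with
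\[ \max_i|f(\yy_{i,n})-\lambda_{\tau_n(i),n}|\le s_n+o(1). \]
If $\overline\Omega$ is connected, then $s_n=\max_i\dist(\lambda_{i,n},f(\Omega))$, which is a lower bound for the error on any grid.
\end{theorem}

We say that $\{\Lambda_n\}_n$ is \emph{sampled exactly} if there is a perturbation of $\G_n$ such that $\Lambda_n=\{f(\yy_{i,n})\}_i$ as multisets for every $n$.

\begin{theorem}\label{C}
Let $\Omega$ be solid and let $f:\Omega\to\mathbb C$ be measurable. Consider sequences with $\Lambda_n\subseteq f(\Omega)$ for all $n$.
\begin{enumerate}
\item Such a sequence is sampled exactly if and only if
\begin{alignat}{2}
&\liminf_{n\to\infty}|\Lambda_n\cap f(U)|/d_n\ge P(U)&\qquad&\text{for every relatively open }U\subseteq\Omega,\label{H1}\\
&|\Lambda_n\cap f(A)|\ge|\G_n\cap A|\ \text{ for all large }n,&&\text{for every piece $A$ of }\Omega.\label{H2}
\end{alignat}
\item If $f$ is open a.e., then \eqref{H1} follows from $\{\Lambda_n\}_n\sim f$.
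\item Let $f$ be continuous a.e. All such sequences with $\{\Lambda_n\}_n\sim f$ are sampled exactly if and only if $f$ is open a.e.\ and
\begin{equation}\label{overlap}
P\{\xx\notin A:f(\xx)\notin Z_A\}>0\qquad\text{for every piece $A\ne\Omega$ of $\Omega$}.
\end{equation}
\end{enumerate}
Conditions \eqref{H2} and \eqref{overlap} hold automatically when $\overline\Omega$ is connected.
\end{theorem}

For real symbols, openness can be read off from the local extrema, which we always understand in the weak sense.

\begin{corollary}\label{cont}
Let $f$ be real and continuous on a closed rectangle $\Omega$. All sequences $\{\Lambda_n\}_n\sim f$ with $\Lambda_n\subseteq f(\Omega)$ are sampled exactly if and only if the local maximum points where $f<\max f$ and the local minimum points where $f>\min f$ form a null set.
\end{corollary}
\begin{proof}
The image of a convex neighborhood of $\xx$ is a subinterval of $f(\Omega)=[\min f,\max f]$. Hence the listed points are exactly those at which $f$ is not open, and Theorem~\ref{C} applies.
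\end{proof}

\begin{corollary}\label{block}
Let $\Omega$ be solid with connected closure. Suppose that each of $f_1,\ldots,f_k:\Omega\to\mathbb R$ is continuous on an open set of full measure and has a null set of local extremum points. The latter holds if all its level sets are null. Let $\{\Lambda_n\}_n\sim{\rm diag}(f_1,\ldots,f_k)$ with $\Lambda_n\subseteq\bigcup_jf_j(\Omega)$, and let $\G_{n,j}$ be as in Remark~{\rm\ref{matrix}}. Then $\Lambda_n$ consists, for every $n$, of the samples of $f_1,\ldots,f_k$ on suitable perturbations of $\G_{n,1},\ldots,\G_{n,k}$ if and only if, for all large $n$,
\[ \sum_{j\in J}L_{n,j}\le\Bigl|\Lambda_n\cap\bigcup_{j\in J}f_j(\Omega)\Bigr|\qquad\text{for every }J\subseteq\{1,\ldots,k\}. \]
For $k=1$ this condition is always satisfied.
\end{corollary}
\begin{proof}
By the intermediate value theorem, the scalar symbol of Remark~\ref{matrix} is open at every point near which it is continuous and which is not a local extremum point. The pieces of its domain are the unions of copies of $\Omega$. So the equivalence follows from parts 1 and 2 of Theorem~\ref{C}. For the claim on level sets, note that each local extreme value is the maximum or minimum over some ball with rational center and radius. Hence there are only countably many such values.
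\end{proof}

The case $d=k=1$ contains \cite[Theorem~2.2]{source}, without its assumptions on the boundedness and the essential range of $f$. The last theorem gives the rate in the Toeplitz case. We write $M_n(f)$ for the error \eqref{Mn} between the eigenvalues of $T_n(f)$ and the samples $f(\bt_\ii)$.

\begin{theorem}\label{D}
There are constants $C_d,C_d'$, depending only on $d$, such that the following hold.
\begin{enumerate}
\item Let $f:\mathbb T^d\to\mathbb R$ be bounded and measurable, $n\ge2$, $0<\epsilon\le1$, and $\delta=C_d\,n^{-1}\log n\,\log(n/\epsilon)$. The eigenvalues of $T_n(f)$ can be labeled so that
\[ \inf_{B_\ii(\delta)}f-\epsilon\osc f\le\lambda_\ii\le\sup_{B_\ii(\delta)}f+\epsilon\osc f,\qquad\ii\in\{1,\ldots,n\}^d. \]
In particular, if $f$ is continuous, then $|\lambda_\ii-f(\yy_\ii)|\le\epsilon\osc f$ for some $\yy_\ii\in B_\ii(\delta)$.
\item If $f:\mathbb T^d\to\mathbb R$ is continuous and $n\ge2$, then $M_n(f)\le C_d'\,\omega_f(n^{-1}\log^2n)$.
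\item Let $0<\alpha\le1$ and $g_\alpha(\bt)=\max(|\theta_1|-\pi/2,0)^\alpha$ on $[-\pi,\pi]^d$, so that $\omega_{g_\alpha}(h)\le h^\alpha$. There is $c_\alpha>0$ such that $M_n(g_\alpha)\ge c_\alpha(n^{-1}\log^2n)^\alpha$ for all large $n$.
\end{enumerate}
\end{theorem}

The displacement $\delta$ in part 1 does not depend on $f$. For $\epsilon=1/n$ its order is optimal, by part 3 with $\alpha=1$.

\section{Proofs of the main results}\label{proofs}

\subsection{Weak convergence and matchings}

By the portmanteau theorem, probability measures $Q_n$ converge weakly to $Q$ if and only if one, and hence both, of the following hold:
\begin{equation}\label{port}
\liminf_nQ_n(O)\ge Q(O)\ \text{ for all open }O,\qquad\limsup_nQ_n(K)\le Q(K)\ \text{ for all closed }K.
\end{equation}
Since $\nu$ is a probability measure, $\{\Lambda_n\}_n\sim f$ is equivalent to the weak convergence of the empirical measures of $\Lambda_n$ to $\nu$. If $f$ is continuous a.e.\ and $K$ is closed, then $\{f\in K\}$ differs from its closure by a $P$-null set. Hence \eqref{port} gives
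\begin{equation}\label{samples}
\{\{f(\xx_{i,n})\}_i\}_n\sim f\qquad\text{if $f$ is continuous a.e.}
\end{equation}

We use Hall's marriage theorem \cite{Hall} in the following form. Its role in matching distances is classical; see, e.g., \cite{JSV}.

\begin{lemma}\label{hall}
Let $\Lambda$ be a multiset of $N$ numbers and let $J_1,\ldots,J_N\subseteq\mathbb C$. If $|\Lambda\cap\bigcup_{i\in S}J_i|\ge|S|$ for every $S\subseteq\{1,\ldots,N\}$, then $\Lambda$ can be labeled so that $\lambda_i\in J_i$ for all $i$.
\end{lemma}

The next lemma shows that Hall's inequalities need to hold exactly only on pieces. On all other sets, an asymptotic version is enough.

\begin{lemma}[\textbf{reduction to pieces}]\label{pieces}
Let $X$ be a bounded subset of a Euclidean space, and let $Q$ be a probability measure concentrated on $X$ whose support contains $X$. Let $z_{1,n},\ldots,z_{d_n,n}\in X$ have empirical measures converging weakly to $Q$. For $z\in X$ let $\Phi_n(z)\subseteq\mathbb C$, and put $\Phi_n(U)=\bigcup_{z\in U}\Phi_n(z)$. Assume the following.
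\begin{enumerate}[label={\rm(\roman*)}]
\item $\liminf_n|\Lambda_n\cap\Phi_n(U)|/d_n\ge Q(U)$ for every relatively open $U\subseteq X$.
\item For every piece $A$ of $X$, we have $|\Lambda_n\cap\Phi_n(A)|\ge|\{i:z_{i,n}\in A\}|$ for all large $n$.
\end{enumerate}
Then, for every $\eta>0$ and all large $n$, there are a permutation $\tau$ and points $y_i\in X$ such that $\|y_i-z_{i,n}\|<2\eta$ and $\lambda_{\tau(i),n}\in\Phi_n(y_i)$ for all $i$.
\end{lemma}
\begin{proof}
Partition $X$ into finitely many cells of diameter less than $\eta$, and write $B^\eta=\{z\in X:\dist(z,B)<\eta\}$. We apply Lemma~\ref{hall} with $J_i=\Phi_n(c_i^\eta)$, where $c_i$ is the cell containing $z_{i,n}$. There are finitely many nonempty unions $B$ of cells, so it suffices to prove for each of them that
\begin{equation}\label{cells}
|\{i:z_{i,n}\in B\}|\le|\Lambda_n\cap\Phi_n(B^\eta)|\qquad\text{for all large }n.
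\end{equation}

\emph{Case 1:} $B^\eta\not\subseteq\overline B$. The open set $\{0<\dist(\cdot,B)<\eta\}$ meets the support of $Q$, so $Q(B^\eta)>Q(\overline B)$. After division by $d_n$, the left side of \eqref{cells} has upper limit at most $Q(\overline B)$ by \eqref{port}. The right side has lower limit at least $Q(B^\eta)$ by (i). Thus \eqref{cells} holds.

\emph{Case 2:} $B^\eta\subseteq\overline B$. Every point of $X\setminus B^\eta$ is at distance at least $\eta$ from $\overline B$, and hence from $B^\eta$. So $B^\eta$ is a piece containing $B$, and \eqref{cells} follows from (ii).
\end{proof}

\subsection{Proofs of Theorems~\ref{A} and~\ref{B}}

\begin{proof}[Proof of Theorem~{\rm\ref{A}}]
An optimal pairing shows that $r=M_n$ is admissible in the definition of $r_n$. The piece $A=R$ shows that $r_n\ge\rho_n$, with equality if $R$ is connected. So $\rho_n\le r_n\le M_n$.

Fix $\eta>0$. By \eqref{samples}, we may take $X=R$, $Q=\nu$, $z_{i,n}=f(\xx_{i,n})$, and $\Phi_n(z)=D(z,r_n+\eta)$ in Lemma~\ref{pieces}. The set $\Phi_n(U)$ contains the fixed open set $\bigcup_{z\in U}D(z,\eta)\supseteq U$, so (i) follows from \eqref{port}. Condition (ii) holds by the definition of $r_n$. Therefore $M_n\le r_n+3\eta$ for all large $n$. This proves that $M_n-r_n\to0$, and it also proves part 1.

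For part 2, repeat the argument with $\max(\rho_n,\gamma)$ in place of $r_n$. Only (ii) needs checking, and it is clear for $A=R$. If $A\ne R$, then $\Phi_n(A)$ contains the open set $O=\{\dist(\cdot,A)<\gamma+\eta\}$. The set $A$ is compact and the open set $O\setminus A$ meets $R$, so $\nu(O)>\nu(A)$. Now (ii) follows from \eqref{port}.

Finally, fix a piece $A\ne R$. For large $n$ some sample lies in $A$. Form $\Lambda_n$ from the samples by replacing that one with a point of $R\setminus A$. Then $\{\Lambda_n\}_n\sim f$, $\rho_n=0$, and $M_n\ge\dist(A,R\setminus A)$. Hence $\gamma$ cannot be lowered.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{B}}]
Since $\Omega$ is solid, it lies in the support of $P$. Fix $\eta>0$ and take $X=\Omega$, $Q=P$, $z_{i,n}=\xx_{i,n}$, and $\Phi_n(\xx)=D(f(\xx),s_n+\eta)$ in Lemma~\ref{pieces}. The set $\Phi_n(U)$ contains the open set $O=\bigcup_{\xx\in U}D(f(\xx),\eta)$, and $\nu(O)\ge P(U)$. This gives (i), while (ii) holds by the definition of $s_n$. So there is $n(\eta)$ such that, for $n\ge n(\eta)$, displacements smaller than $2\eta$ achieve an error smaller than $s_n+\eta$. Choose $n_1<n_2<\cdots$ with $n_j\ge n(1/j)$, and use $\eta=1/j$ for $n_j\le n<n_{j+1}$. The last assertion holds because $\Omega$ is then the only piece.
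\end{proof}

\subsection{Proof of Theorem~\ref{C}}

The necessity in part 3 rests on the following construction.

\begin{lemma}\label{push}
Let $f$ be continuous a.e., let $U\subseteq\Omega$ satisfy $\nu(Z_U)>0$, and let $0\le m_n\le d_n$ be integers with $\limsup_nm_n/d_n\le\nu(Z_U)$. Then there is $\{\Lambda_n\}_n\sim f$ with $\Lambda_n\subseteq f(\Omega)$ such that at least $m_n$ elements of $\Lambda_n$ lie outside $f(U)$.
\end{lemma}
\begin{proof}
Start from the samples $f(\xx_{i,n})$ and select the $m_n$ that are closest to $Z_U$. Move each selected sample $z$ to a point of $f(\Omega)\setminus f(U)$ at distance less than $\dist(z,Z_U)+1/n$ from $z$. Let $\eta>0$. By \eqref{port} and \eqref{samples}, at least $(\nu(Z_U)-o(1))d_n$ samples are within $\eta$ of $Z_U$. So all but $o(d_n)$ samples move by less than $\eta+1/n$. The test functions in \eqref{distr} are bounded and uniformly continuous, and $\eta$ is arbitrary. Hence the resulting multisets are distributed as $f$.
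\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{C}}]
1. Suppose that $\Lambda_n=\{f(\yy_{i,n})\}_i$. Then $|\Lambda_n\cap f(U)|\ge|\{i:\yy_{i,n}\in U\}|$ for every $U$. This gives \eqref{H1}, by \eqref{port}. It also gives \eqref{H2}, because $\xx_{i,n}\in A$ implies $\yy_{i,n}\in A$ for large $n$.

Conversely, apply Lemma~\ref{pieces} with $X=\Omega$, $Q=P$, $z_{i,n}=\xx_{i,n}$, and $\Phi_n(\xx)=\{f(\xx)\}$, and let $\eta\to0$ as in the proof of Theorem~\ref{B}. For the finitely many remaining $n$, take arbitrary preimages of the $\lambda_{i,n}$.

2. Elements of $\Lambda_n$ in the open set $\mathbb C\setminus Z_U$ belong to $f(U)$. Moreover, $f(\xx)\notin Z_U$ for a.e.\ $\xx\in U$. By \eqref{port},
\begin{equation}\label{surplus}
\liminf_n\frac{|\Lambda_n\cap f(U)|}{d_n}\ge P\{f\notin Z_U\}=P(U)+P\{\xx\notin U:f(\xx)\notin Z_U\}.
\end{equation}

3. For a piece $A\ne\Omega$, both $A$ and $\Omega\setminus A$ are nonempty and relatively open. Hence $|\G_n\cap A|/d_n\to P(A)\in(0,1)$. If $f$ is open a.e.\ and \eqref{overlap} holds, then \eqref{surplus} gives both \eqref{H1} and \eqref{H2}. This proves sufficiency.

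Suppose that $f$ is not open a.e. The points where $f$ is not open form the union of the sets $U\cap f^{-1}(Z_U)$, with $U$ in a countable base of $\Omega$. So $P(U\cap f^{-1}(Z_U))>0$ for some $U$, and the set $E=f^{-1}(Z_U)\setminus U$ satisfies $P(E)<\nu(Z_U)$. Every point of $\overline E\cap\Omega$ at which $f$ is continuous belongs to $E$, so $P(\overline E)=P(E)$. Take $\Lambda_n$ from Lemma~\ref{push} with $m_n=\lfloor d_n\nu(Z_U)\rfloor$. If it were sampled exactly, at least $m_n$ of the points $\yy_{i,n}$ would lie in $E$. Then \eqref{port} would give $\nu(Z_U)\le P(\overline E)$, a contradiction.

Suppose that \eqref{overlap} fails for $A$. Then $\nu(Z_A)\ge1-P(A)>0$. Lemma~\ref{push}, with $U=A$ and $m_n=\min(d_n,\,d_n-|\G_n\cap A|+1)$, gives a sequence that violates \eqref{H2}.
\end{proof}

\subsection{Concentrated trigonometric polynomials}

Let $\mathcal W\subset L^2(\mathbb T^d,P)$ be spanned by the $\e^{\iu\jj\cdot\bt}$ with $\jj\in\{1,\ldots,n\}^d$, and let $\Pi$ be the orthogonal projection onto $\mathcal W$. We identify functions with multiplication operators, so that $T_n(f)$ is the matrix of $\Pi f\Pi$ on $\mathcal W$. We write $\Pi_0$ for the corresponding projection in one variable, and $\Pi_s$ for $\Pi_0$ acting on the variable $\theta_s$. Thus $\Pi=\Pi_1\cdots\Pi_d$. Let $\sigma(\theta)=\frac12-\frac\theta{2\pi}$ on $(0,2\pi)$, extended periodically. This function has a jump $+1$ at $0$, and its Fourier coefficients are $1/(2\pi\iu j)$ for $j\ne0$.

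The tools in this subsection come from the theory of time--frequency localization \cite{LW,KRD,KDL,Az1,Az2}. They are the low-rank approximation of Hilbert-type matrices, Taylor truncation, tensor products, and counting by means of the trace. The additional point in Lemma~\ref{conc-lemma} is that one layer of small boxes compensates for the whole boundary loss, whatever the shape of the set.

\begin{lemma}\label{rank}
Let $1\le r\le q$ be integers, let $a\in\mathbb T$, and let $I$ be an arc of length at most $4\pi q/n$. The operators
\[ X=({\rm Id}-\Pi_0)\,\sigma(\cdot-a)\,\Pi_0,\qquad Y=\chi_I\Pi_0 \]
are within $3^{-r}\sqrt n$, in norm, of contractions of rank at most $2r(1+\log_2n)$ and $52q$, respectively.
\end{lemma}
\begin{proof}
Both operators are contractions, and so are their truncated singular value decompositions. It is therefore enough to find any approximants with the stated rank and error.

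Up to unimodular factors on rows and columns and a reordering, the matrix of $X$ consists of two blocks of the form $\frac1{2\pi}[\frac1{u+v}]_{u\ge0,\,1\le v\le n}$. For $2^j\le v<2^{j+1}$ put $c=3\cdot2^{j-1}$. Then $|c-v|\le c/3$ and
\[ \frac1{u+v}=\sum_{l=0}^{r-1}\frac{(c-v)^l}{(u+c)^{l+1}}+\Bigl(\frac{c-v}{u+c}\Bigr)^r\frac1{u+v}. \]
The sum has rank at most $r$ on each of the at most $1+\log_2n$ dyadic ranges of $v$. Since $\sum_u(u+v)^{-2}\le2$, the remainders of the two blocks have total squared Frobenius norm at most $2(2\pi)^{-2}\,9^{-r}\,2n\le9^{-r}n$.

For $Y$, put $l=52q$. On $I$, replace $p=\Pi_0p$ by its Taylor polynomial of degree $l-1$ at the midpoint of $I$. Since $\|p^{(l)}\|_\infty\le n^l\sqrt n\,\|p\|$ and $6\pi\e<52$, the error is at most
\[ \sqrt n\,\frac{(2\pi q)^l}{l!}\,\|p\|\le\sqrt n\Bigl(\frac{2\pi\e q}l\Bigr)^l\|p\|\le3^{-r}\sqrt n\,\|p\|.\qedhere \]
\end{proof}

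\begin{lemma}\label{conc-lemma}
There is $C_d$ with the following property. Let $n\ge2$, $0<\epsilon\le1$, and $\delta=C_d\,n^{-1}\log n\,\log(n/\epsilon)$. For $S\subseteq\{1,\ldots,n\}^d$ put $S_\delta=\bigcup_{\ii\in S}B_\ii(\delta)$. Then there is a subspace $V\subseteq\mathcal W$ such that
\[ \dim V\ge|S|,\qquad\|\chi_{\mathbb T^d\setminus S_\delta}\,p\|\le\epsilon\|p\|\quad\text{for all }p\in V. \]
\end{lemma}
\begin{proof}
We may assume $S\ne\emptyset$. Put $N=n^d$, $\eta=\epsilon/(2N)$, and
\[ r=\bigl\lceil\log_3(4d^2n^{2d+1}/\epsilon)\bigr\rceil,\qquad q=\bigl\lceil4d\cdot52^{d-1}\,r\,(1+\log_2n)\bigr\rceil. \]
Choose $C_d$ so that $\delta\ge8\pi q/n$ for all $n$ and $\epsilon$. If $q>n$, then $S_\delta=\mathbb T^d$ and we take $V=\mathcal W$. Assume that $q\le n$.

\emph{Step 1: a layer of boxes.} Divide $\mathbb T$ into arcs, each made of between $q$ and $2q$ consecutive half-open grid intervals. We call products of $d$ such arcs boxes. A box $B$ contains exactly $NP(B)\ge q^d$ grid points. Let $E$ be the union of the boxes containing some $\bt_\ii$ with $\ii\in S$. Let $F$ be obtained from $E$ by adding all boxes that share a $(d-1)$-dimensional face with a box of $E$, and let $b\le N$ be the number of added boxes. Then
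\begin{equation}\label{volume}
F\subseteq S_\delta,\qquad NP(F)\ge|S|+bq^d.
\end{equation}
A face that separates $F$ from its complement belongs to an added box. So there are at most $2db$ separating faces.

\emph{Step 2: the operator $H=({\rm Id}-\Pi)\chi_F\Pi$ is within $\eta$ of an operator of rank at most $bq^d$.} Fix $s$. Each separating face orthogonal to the $s$th axis has the form $\{\theta_s=a\}\times\prod_{t\ne s}I_t$. Associate with it the function
\[ \pm\,\sigma(\theta_s-a)\prod_{t\ne s}\chi_{I_t}(\theta_t), \]
where the sign is that of the jump of $\chi_F$ across the face. Along a circle in the $s$th direction, the sum of these functions has the same jumps as $\chi_F$. Its slope is zero, because the jumps add up to zero. So the sum differs from $\chi_F$, almost everywhere, by a function $\phi$ independent of $\theta_s$, and $({\rm Id}-\Pi_s)\phi\Pi=0$. Now
\[ {\rm Id}-\Pi=\sum_{s=1}^d\Pi_1\cdots\Pi_{s-1}({\rm Id}-\Pi_s). \]
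Hence $H$ is a sum of at most $2db$ terms. Up to sign, each term is a projection times the tensor product of one operator $X$ and $d-1$ operators $Y$ as in Lemma~\ref{rank}. Replace all these factors by their approximants. As all factors and approximants are contractions, the total error is at most
\[ 2db\cdot d\,3^{-r}\sqrt n\le2d^2n^{d+1}3^{-r}\le\eta. \]
The total rank is at most $2db\cdot2r(1+\log_2n)(52q)^{d-1}\le bq^d$.

\emph{Step 3: the trace.} The operator $T=\Pi\chi_F\Pi$ on $\mathcal W$ has eigenvalues in $[0,1]$ and trace $NP(F)$, and $T-T^2=H^*H$. By Step 2, all but at most $bq^d$ of its eigenvalues $t$ satisfy $t(1-t)\le\eta^2$, and hence $\min(t,1-t)\le2\eta^2$. Let $V$ be spanned by the eigenvectors with $t\ge1-2\eta^2$. Then
\[ NP(F)\le\dim V+bq^d+2\eta^2N\le\dim V+bq^d+\tfrac12. \]
By \eqref{volume}, the integer $\dim V$ is at least $|S|$. For $p\in V$ we have
\[ \|\chi_{\mathbb T^d\setminus F}\,p\|^2=\langle p-Tp,p\rangle\le2\eta^2\|p\|^2\le\epsilon^2\|p\|^2.\qedhere \]
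\end{proof}

\subsection{Proof of Theorem~\ref{D}: the upper bounds}

\begin{proof}[Proof of parts {\rm1} and {\rm2}]
Let $J_\ii$ be the closed interval in which part 1 requires $\lambda_\ii$ to lie. We check the hypothesis of Lemma~\ref{hall}. By splitting $S$ according to the components of $\bigcup_{\ii\in S}J_\ii$, we may assume that this union is an interval. It then equals
\[ J=[u-\epsilon\osc f,\ v+\epsilon\osc f],\qquad u=\inf_{S_\delta}f,\quad v=\sup_{S_\delta}f. \]
Put $c=(u+v)/2$. We have $|f-c|\le(v-u)/2$ on $S_\delta$ and $|f-c|\le\osc f$ everywhere. So, for $p$ in the subspace $V$ of Lemma~\ref{conc-lemma},
\[ \|\Pi f\Pi p-cp\|\le\|(f-c)p\|\le\Bigl(\frac{v-u}2+\epsilon\osc f\Bigr)\|p\|. \]
If $J$ contained fewer than $|S|$ eigenvalues, some nonzero $p\in V$ would be orthogonal to all their eigenvectors, and this $p$ would violate the inequality. This proves part 1. Its last assertion follows from the intermediate value theorem.

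For part 2, take $\epsilon=1/n$ and put $h=n^{-1}\log^2n$. Part 1 and the inequality $\omega_f(th)\le(t+1)\omega_f(h)$ give
\[ M_n(f)\le\omega_f(2C_dh)+\frac{\omega_f(\pi)}n\le\Bigl(2C_d+1+\frac\pi{\log^2n}+\frac1n\Bigr)\omega_f(h).\qedhere \]
\end{proof}

\subsection{Toeplitz determinants}

In this subsection $d=1$. We need the identity of Geronimo--Case \cite{GC} and Borodin--Okounkov \cite{BO}. The following form is the scalar, positive case of \cite[formulas (1)--(2)]{Bot}.

\begin{theorem}\label{GCBO}
Let $h$ be a real function on $\mathbb T$ with $\sum_j|h_j|+\sum_j|j||h_j|^2<\infty$. Put $h_+=\sum_{j\ge1}h_j\e^{\iu j\theta}$, $b=\exp(\overline{h_+}-h_+)$, and $H_n=[b_{n+i+j+1}]_{i,j\ge0}$. Then, for all $n\ge1$,
\[ \det T_n(\e^h)=\exp\Bigl(nh_0+\sum_{j\ge1}j|h_j|^2\Bigr)\det({\rm Id}-H_nH_n^*). \]
\end{theorem}

Fix $\alpha\in(0,1]$ and write $g=g_\alpha$. Let $0\le\lambda_1\le\cdots\le\lambda_n$ be the eigenvalues of $T_n(g)$. For $s\ge0$ put
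\[ \xi_n(s)=|\{i:\lambda_i>s\}|-nP\{g>s\},\qquad\text{where }\ P\{g>s\}=\max\Bigl(\frac12-\frac{s^{1/\alpha}}\pi,0\Bigr). \]
For $u>0$ let $h^{(u)}=\log(1+g/u)$ and
\begin{equation}\label{douglas}
E(u)=\sum_{j\ge1}j|h^{(u)}_j|^2=\frac1{8\pi^2}\int_{-\pi}^\pi\int_{-\pi}^\pi\frac{|h^{(u)}(\theta)-h^{(u)}(\varphi)|^2}{|\e^{\iu\theta}-\e^{\iu\varphi}|^2}\dd\theta\dd\varphi.
\end{equation}
The second equality is Douglas's formula, a consequence of Parseval's identity.

\begin{lemma}\label{det}
If $u=u_n>0$ satisfies $nu^{1/\alpha}\to\infty$, then $\displaystyle\int_0^\infty\frac{\xi_n(s)}{s+u}\dd s=E(u)+o(1)$.
\end{lemma}
\begin{proof}
Write $h=h^{(u)}$. Since $\log(1+\lambda/u)=\int_0^\lambda(s+u)^{-1}\dd s$, the integral equals $\log\det T_n(\e^h)-nh_0$. Below, $C$ denotes constants that depend only on $\alpha$.

Put $x_0=u^{1/\alpha}$, $p=1+\alpha$, and $\beta=1-1/p>0$. We have $h(\theta)=\psi((|\theta|-\pi/2)/x_0)$ with $\psi(x)=\log(1+\max(x,0)^\alpha)$. For $x>0$ we have $0\le\psi'(x)\le\min(x^{\alpha-1},x^{-1})$, so $\psi'\in L^p(\mathbb R)$. Thus $h$ is absolutely continuous on $\mathbb T$, with $\|h'\|_p\le Cx_0^{-\beta}$. Young's convolution inequality gives
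\[ \|h(\cdot+y)-h\|_2\le Cx_0^{-\beta}y^{1/2+\beta},\qquad0<y\le1. \]
The same bound holds for $b$, because $b=\e^{\iu v}$ with $v$ real and $|v_j|=|h_j|$ for $j\ne0$. Take $y=1/J$ with $J\ge1$. For $J\le|j|<2J$ we have $|\e^{\iu jy}-1|\ge2\sin\frac12$, so Parseval's identity yields
\[ \sum_{J\le|j|<2J}|j|\bigl(|h_j|^2+|b_j|^2\bigr)\le C(Jx_0)^{-2\beta}. \]
Summing over $J=1,2,4,\ldots$ shows that $h$ satisfies the hypothesis of Theorem~\ref{GCBO}; for $\sum|h_j|$, use the Cauchy--Schwarz inequality on each dyadic block. Summing over $J=n,2n,4n,\ldots$ gives
\[ {\rm tr}(H_nH_n^*)\le\sum_{j>n}j|b_j|^2\le C(nx_0)^{-2\beta}\to0. \]
Hence $\det({\rm Id}-H_nH_n^*)\to1$, and Theorem~\ref{GCBO} gives the result.
\end{proof}

\begin{lemma}\label{apriori}
There is $A_\alpha>0$ such that $\xi_n(s)\le A_\alpha\log^2n$ for all $n\ge2$ and $s\ge n^{-2}$.
\end{lemma}
\begin{proof}
Apply part 1 of Theorem~\ref{D} with $\epsilon=n^{-2}/2$, so that $n\delta=O(\log^2n)$ and $\epsilon\osc g\le n^{-2}$. Each eigenvalue larger than $s$ is paired with a grid point within $\delta$ of the arc $\{g>s-n^{-2}\}$. There are at most $nP\{g>s-n^{-2}\}+n\delta/\pi+1$ such points. The claim follows because $s\mapsto P\{g>s\}$ is Lipschitz on $[0,\infty)$.
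\end{proof}

\subsection{Proof of Theorem~\ref{D}: the lower bound}

\begin{proof}[Proof of part {\rm3}]
First let $d=1$. Put $\ell=\log n$ and $\kappa=\alpha/(96\pi^2)$. Fix $K>2$ so large that
\begin{equation}\label{K}
\kappa\log(K/2)>2A_\alpha\log2+\frac\kappa2\log K.
\end{equation}
Put $a=\kappa K^{-1/\alpha}/2$ and $t=(a\ell^2/n)^\alpha$. We claim that $\lambda_{\lfloor n/2\rfloor}>t$ for all large $n$. By Lemma~\ref{det},
\begin{equation}\label{diff}
\int_0^\infty\xi_n(s)w(s)\dd s=E(t)-E(Kt)+o(1),\qquad w(s)=\frac1{s+t}-\frac1{s+Kt}\ge0.
\end{equation}

We bound the right side from below. The quantity
\[ |h^{(u)}(\theta)-h^{(u)}(\varphi)|=\Bigl|\log\frac{g(\theta)+u}{g(\varphi)+u}\Bigr| \]
is non-increasing in $u$. So, by \eqref{douglas}, $E(t)-E(Kt)$ is the integral of a nonnegative function. We restrict this integral to $\theta=\frac\pi2+x$ and $\varphi=\frac\pi2-y$, with $n^{-1/2}\le x\le1$ and $0\le y\le x$. On this region $g(\varphi)=0$ and $|\e^{\iu\theta}-\e^{\iu\varphi}|\le x+y$. For large $n$ we also have $g(\theta)\ge n^{-\alpha/2}\ge Kt$, and
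\[ h^{(t)}(\theta)-h^{(Kt)}(\theta)=\log\frac{K(g(\theta)+t)}{g(\theta)+Kt}\ge\log\frac K2,\qquad h^{(t)}(\theta)+h^{(Kt)}(\theta)\ge\log\frac{g(\theta)}t\ge\frac{\alpha\ell}3. \]
The integral of $(x+y)^{-2}$ over the region is $\ell/4$. Therefore
\begin{equation}\label{below}
E(t)-E(Kt)\ge\kappa\,\ell^2\log(K/2).
\end{equation}

Now suppose that $\lambda_{\lfloor n/2\rfloor}\le t$ for infinitely many $n$. For such $n$, sufficiently large, we bound the left side of \eqref{diff} on three ranges.
\begin{itemize}
\item On $[0,n^{-2}]$ we have $\xi_n\le n$ and $w\le1/t$. The contribution is at most $1/(nt)=o(1)$.
\item The integral of $w$ over each of $[n^{-2},t]$ and $[Kt,\infty)$ is at most $\log2$. By Lemma~\ref{apriori}, these intervals together contribute at most $2A_\alpha\ell^2\log2$.
\item For $s\in[t,Kt]$, at most $(n+1)/2$ eigenvalues exceed $s$. So $\xi_n(s)\le1+ns^{1/\alpha}\le1+\kappa\ell^2/2$. Since $\int_0^\infty w=\log K$, the contribution is at most $(1+\kappa\ell^2/2)\log K$.
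\end{itemize}
Insert these bounds and \eqref{below} into \eqref{diff}, divide by $\ell^2$, and let $n\to\infty$. The result contradicts \eqref{K}, which proves the claim.

At least $\lfloor n/2\rfloor$ grid points lie in $[-\pi/2,\pi/2]$, where $g=0$. Hence $M_n(g)\ge\lambda_{\lfloor n/2\rfloor}>t$, which is part 3 with $c_\alpha=a^\alpha$. For $d>1$, the matrix is $T_n(g)\otimes{\rm Id}$. Every eigenvalue and every sample is repeated $n^{d-1}$ times, so the same bound holds.
\end{proof}

\section{Examples}\label{ex}

\begin{example}
In \cite[Example~4.2]{source}, the eigenvalues of $T_n(1+g_1)$, with $d=1$, are compared with the samples at $i\pi/(n+1)$, $i=1,\ldots,n$. These nodes differ by $O(1/n)$ from the sorted numbers $|\theta_i|$, and $g_1$ is even and Lipschitz. So the error $M_n$ in that example equals $M_n(g_1)+O(1/n)$. By Theorem~\ref{D}, its exact order is $n^{-1}\log^2n$. The values of $M_n$ below are quoted from \cite{source}; we have only added the last row.
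\begin{center}
\begin{tabular}{cccccc}
\toprule
$n$&64&128&256&512&1024\\
\midrule
$M_n$&0.0312&0.0206&0.0132&0.0082&0.0050\\
$nM_n/\log^2n$&0.115&0.112&0.110&0.108&0.107\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\begin{example}
Let $\Lambda_n$ be the spectrum of the $n\times n$ finite difference matrix for $-(a(x)u')'$ in \cite[Example~4.4]{source}, where $a$ is continuous on $[0,1]$ and positive a.e. It is shown there that $\{\Lambda_n\}_n\sim f$ and $\Lambda_n\subseteq f(\Omega)$ for $f(x,\theta)=a(x)(2-2\cos\theta)$ on $\Omega=[0,1]\times[0,\pi]$. The level sets of $f$ are null by Fubini's theorem. Let $n$ run through the perfect squares. By Corollary~\ref{block}, the eigenvalues are exactly the samples of $f$ on a $\sqrt n\times\sqrt n$ a.u.\ grid, whereas \cite{source} gives this up to an error $o(1)$.
\end{example}

\begin{example}
Let $\Gamma\subset[0,1]$ be a Cantor set of positive measure, and let $f(x)=\dist(x,\Gamma)$ on $[0,1]$. The local maximum points of $f$ are countable, and $f=\min f$ at every local minimum point. By Corollary~\ref{cont}, every $\{\Lambda_n\}_n\sim f$ with $\Lambda_n\subseteq f([0,1])$ is sampled exactly, although the local extremum points fill a set of positive measure. The same statement fails for $g_1$ on $[0,\pi]$, because every point of $[0,\pi/2)$ is a local maximum point with $g_1<\max g_1$. This failure was observed in \cite[Example~4.2]{source}.
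\end{example}

\section{Conclusions}\label{conc}

Under the hypotheses of Theorems~\ref{A}--\ref{C}, the passage from a distribution to individual values is controlled by simple counts. On a prescribed grid one counts near the pieces of the essential range, and on a perturbed grid one counts over the pieces of the domain. Exact sampling of all sequences requires, in addition, that the symbol be open a.e. For multilevel Toeplitz matrices with real periodic $\alpha$-H\"older symbols, the same matching principle gives the rate $(n^{-1}\log^2n)^\alpha$, and a determinant identity shows that this rate is optimal.

The quantitative results are limited to scalar Toeplitz matrices. We have not determined the optimal rates for block Toeplitz matrices or for variable-coefficient discretizations.

\end{document}
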